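\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Area under the Missing Mass Curve\\ in Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The missing mass of a Markov chain is the stationary weight of the states not visited so far. Its fluctuations have been studied at a fixed time. We look instead at the area under the whole missing mass curve. The mean of this area is Kemeny's constant $K$, whatever the starting state, and we ask when the area of a \emph{single trajectory} is close to $K$.

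The answer is given by the ratio of $K$ to the relaxation time $\trel$. Neither the mixing time nor the smallest stationary probability enters, and the area can be nearly deterministic even when the curve is not. The main tool is a martingale that switches to a new Perron eigenfunction whenever a state is discovered.

We obtain a) a Bernstein inequality with exponent $K/\trel$ for every finite irreducible chain and every start, b) a matching lower bound on the upper tail for reversible chains, so that their area concentrates if and only if $K/\trel\to\infty$, and c) a second-order form of Kemeny's identity: on vertex-transitive graphs the variance of the area is an explicit function of the eigenvalues.
\end{abstract}

\section{Introduction}

\subsection{Missing Mass Area Problem}

Let $X_0,X_1,\ldots$ be an irreducible Markov chain on a set $\mathcal{X}$ of $m\geqslant 2$ states, with transition matrix $P$ and stationary distribution $\pi$. Write $\tau_j=\min\{n\geqslant 0:X_n=j\}$, and similarly $\tau_J$ for a set $J$. The missing mass at time $n$ is $M_n=\sum_j\pi_j\one\{\tau_j>n\}$.

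For IID sources its concentration is classical~\cite{mo}. Skorski~\cite{sk20} began the study of Markov sources, with bounds in terms of the hitting time of large sets
\[
T=\max\{\E_x\tau_J:\ x\in\mathcal{X},\ \pi(J)\geqslant 1/2\}.
\]
A variance bound followed in~\cite{wing}. It was recently improved to $\Var M_n=O(t_{\mathrm{mix}}/n)$, for any start~\cite{sk26}.

These results concern one value of $n$. The area under the curve is
\begin{align}\label{eq:area}
A=\sum_{n\geqslant 0}M_n=\sum_j\pi_j\tau_j ,
\end{align}
the average time at which the trajectory discovers a state. Its mean $K=\sum_j\pi_j\E_x\tau_j$ is \emph{Kemeny's constant}, which does not depend on $x$~\cite{ks,af}. This suggests a question that, to our knowledge, has not been asked.
\begin{quote}
\textbf{Problem}: When is Kemeny's constant also constant across trajectories, in the sense that $A\approx K$ with high probability?
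\end{quote}

\subsection{Solution for IID Sources}

Let IID samples arrive at the times of a Poisson process of rate one. While the missing mass equals $M$, new symbols appear at rate $M$. The area accumulated between two discoveries is therefore a standard exponential variable, independent of the past. After the first sample there are $m-1$ discoveries, so the area has the law $\mathrm{Gamma}(m-1)$, whatever $\pi$ is. A relative deviation $\epsilon\leqslant 1$ has probability at most $2\e^{-\Omega(m\epsilon^2)}$.

For a Markov chain the discovery rate depends on the current position and on the shape of the unseen set, and the two are correlated. Summing bounds for fixed $n$ does not help, because the deviations $\sqrt{t_{\mathrm{mix}}/n}$ are not summable.

\subsection{Our Results - Markov Chains}

Let $\trel$ be the inverse of the second smallest singular value of $I-P$ on $L^2(\pi)$. This is the relaxation time of Chatterjee~\cite{chat}. For a reversible chain with eigenvalues $1=\lambda_1>\lambda_2\geqslant\cdots\geqslant\lambda_m$ we have
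\[
\trel=\frac{1}{1-\lambda_2},\qquad K=\sum_{k\geqslant 2}\frac{1}{1-\lambda_k}.
\]
Our main result says that every chain obeys the IID bound, with $K/\trel$ in place of the alphabet size. The chain may be periodic or non-reversible.

\begin{theorem}[Concentration around Kemeny's Constant]\label{thm:main}
For every irreducible chain, every initial distribution and all $|s|\leqslant 1/(10\,\trel)$,
\begin{align}\label{eq:mgf}
\E\,\e^{s(A-K)}\leqslant\exp\left(50\,s^2K\,\trel\right).
\end{align}
In particular, for $\epsilon>0$ each of the events $A\geqslant(1+\epsilon)K$ and $A\leqslant(1-\epsilon)K$ has probability at most
\begin{align}\label{eq:tail}
\exp\left(-\frac{K}{200\,\trel}\min\{\epsilon^2,10\epsilon\}\right).
\end{align}
\end{theorem}

For reversible chains the scale $\trel$ is correct chain by chain and start by start.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let the chain be reversible. Assume that $\trel\geqslant 400$, or that $P(x,x)\geqslant 1/2$ for all $x$. Then for every initial distribution and all $y\geqslant 2K$,
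\begin{align}\label{eq:twosided}
\e^{-400\,y/\trel}\leqslant\Pr[A>y]\leqslant\e^{-y/(400\,\trel)}.
\end{align}
The lower bound holds for all $y>0$.
\end{theorem}

Some assumption of this kind is needed, since $A$ is constant for the chain that alternates between two states. It disappears from the resulting criterion.

\begin{corollary}[Spectral Criterion]\label{cor:iff}
Consider any sequence of reversible chains with $m\to\infty$, and any initial distributions. Then $A/K\to 1$ in probability if and only if
\[
\frac{K}{\trel}=\sum_{k\geqslant 2}\frac{1-\lambda_2}{1-\lambda_k}\longrightarrow\infty .
\]
\end{corollary}

Thus, like the mean of the area, its concentration is decided by the eigenvalues and does not depend on the start. Under symmetry the same holds for the exact variance.

\begin{theorem}[Second-Order Kemeny Identity]\label{thm:var}
For every reversible chain and every initial distribution,
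\begin{align}\label{eq:varbound}
\Var A\leqslant 2K\trel-\sum_{k\geqslant 2}\frac{1}{(1-\lambda_k)^2}.
\end{align}
If $P$ is symmetric and all its powers have constant diagonals, as for the random walk on a vertex-transitive graph, then
\begin{align}\label{eq:varexact}
\Var A=\sum_{k\geqslant 2}\frac{1+\lambda_k}{2(1-\lambda_k)^2}.
\end{align}
\end{theorem}

For example, \eqref{eq:varexact} gives $\Var(A/K)\to 1/5$ on long cycles, and $\Var(A/K)\to 0$ on large tori of dimension at least two.

\begin{remark}[Sharpness]
Take the chain that resamples from $\pi$ with probability $p$ and otherwise stays put. Here $\trel=1/p$ and $K=(m-1)/p$, so the right side of \eqref{eq:varbound} is $K\trel$. The IID calculation and \Cref{prop:cont} give $\Var A\geqslant(1-p)K\trel$. Hence \eqref{eq:varbound} is asymptotically attained as $p\to 0$, and the factor $K\trel$ in \eqref{eq:mgf} has the right order.
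\end{remark}

\subsection{Discussion and Applications}

\subsubsection{A Random Curve with a Predictable Area}\label{sec:example}
The following chain is a variant of Aldous's example of a chain without cutoff~\cite[Ch.~18]{lp}. Join two vertices $x$ and $o$ by two paths of length $N$. On both paths give the $i$-th edge from $x$ the weight $2^i$. At the inner vertices of the second path add loops that make the holding probability $1/2$.

The weights are geometric, so every set not containing $o$ has boundary weight comparable to its own weight. Cheeger's inequality gives $\trel=O(1)$, and hence $K=\Theta(N)$.

Almost all stationary mass lies near $o$. The walk from $x$ gets there in time about $3N$ or about $6N$, each with probability tending to $1/2$. Thus $M_{4N}$ converges in law to a fair coin on $\{0,1\}$, and the area up to time $7N$ fluctuates on the scale $N$. Nevertheless, by \Cref{thm:main}, the total area fluctuates only on the scale $O(\sqrt{N})$. A walk that took the fast path pays the difference back later, when it has to discover the slow one.

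\subsubsection{Bounds Uniform in Time}
From \eqref{eq:area} we get $(n+1)M_n\leqslant A$ and $\pi(J)\tau_J\leqslant A$. Markov's inequality and \eqref{eq:mgf} with $s=1/(50\,\trel)$ give the following.

\begin{corollary}[All Times and All Sets]
For any irreducible chain and any start, with probability at least $1-\delta$,
\[
\max\{(n+1)M_n,\ \pi(J)\tau_J\}\leqslant 2K+50\,\trel\log(1/\delta)
\]
simultaneously for all $n\geqslant 0$ and all nonempty sets $J$.
\end{corollary}

\subsubsection{Other Time Scales}
We always have $\trel\leqslant 32\,T$ (\Cref{lem:hs}), so \Cref{thm:main} also holds with $32\,T$ in place of $\trel$. That version can be much weaker: in \Cref{sec:example} the time $T$ is of the same order as $K$.

For non-reversible chains singular values cannot be replaced by eigenvalues. Let the chain leave state $0$ with probability $\eta$ and then follow the route $1,2,\ldots,m-1,0$. As $\eta\to 0$ all nontrivial eigenvalues tend to $0$, as for an IID source. Yet from state $0$ the ratio $A/K$ tends in law to an exponential variable.

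\subsubsection{Related Results and Techniques}
Explanations of Kemeny's identity, such as~\cite{doyle,bini}, concern the mean. Hunter~\cite{hunter} studied the variance of the time to hit one random target drawn from $\pi$. The area is the conditional mean of this time given the trajectory, so its variance involves the joint law of different hitting times. Spectral formulas for a single hitting time on vertex-transitive graphs are in~\cite{ald89,af}. The closest analogues of \Cref{cor:iff} are the criteria of Aldous~\cite{ald91} and Hermon~\cite{her20} for concentration of the cover time $\max_j\tau_j$.

Perturbing a Perron eigenvalue is the usual route to Chernoff bounds for additive functionals~\cite{gillman,lezaud}. There the potential is fixed, and a start at $x$ costs a prefactor depending on $\pi_x$. Our potential follows the unseen set, and the new step is \Cref{lem:switch}, which bounds the total cost of changing it. The lower bound uses Maz'ya's dyadic truncation~\cite{mazya} and the Donsker--Varadhan change of measure~\cite{dv}. See~\cite{her23} for a related description of $\trel$ through hitting times.

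\section{Preliminaries}

\subsection{Fundamental Matrix}
Norms, inner products and adjoints refer to $L^2(\pi)$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. We write $\pi(f)=\sum_j\pi_jf(j)$ and $\Pi f=\pi(f)\one$. The fundamental matrix is $Z=(I-P+\Pi)^{-1}-\Pi$. It inverts $I-P$ on functions of mean zero, so $\trel=\|Z\|$. The following facts are standard~\cite{ks,af}.

\begin{proposition}[Mean Hitting Times]\label{prop:Z}
We have $Z\Pi=\Pi Z=0$ and $Z(I-P)=(I-P)Z=I-\Pi$. Moreover $\pi_j\E_i\tau_j=Z_{jj}-Z_{ij}$. In particular $\pi_j\E_\pi\tau_j=Z_{jj}$ and $K=\tr Z$.
\end{proposition}

\subsection{Continuous Time}
Let the chain stay at $X_n$ for a time $\xi_n$, where the $\xi_n$ are independent standard exponential variables. Write $\tilde\tau_j$ for the new hitting times, which have the same means as $\tau_j$. The new area is $\tilde A=\sum_j\pi_j\tilde\tau_j=\sum_nM_n\xi_n$. Given $X$ it has mean $A$ and variance $\sum_nM_n^2$, which yields the following.

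\begin{proposition}[Passing to Continuous Time]\label{prop:cont}
We have $\E\,\e^{sA}\leqslant\E\,\e^{s\tilde A}$ for all real $s$, and $\Var A=\Var\tilde A-\E\sum_nM_n^2$.
\end{proposition}

For $r>0$ let $Q=r(rI+I-P)^{-1}$. This is the transition matrix of the continuous chain over an independent exponential time of rate $r$. Multiplying $(rI+I-P)Z=rZ+I-\Pi$ by $Q$ gives
\begin{align}\label{eq:resolvent}
rZ=(Q-\Pi)(I+rZ).
\end{align}

\section{Proofs}

\subsection{Bounds on the Fundamental Matrix}

For reversible chains $\|Z\|_{\HS}^2\leqslant K\trel$ is immediate from the spectral theorem. In general the same bound holds up to a constant, because hitting times from stationarity have decreasing densities.

\begin{lemma}[Norms vs Hitting Times]\label{lem:hs}
For every irreducible chain, $\|Z\|_{\HS}^2\leqslant 8K\trel$ and $\trel\leqslant 32\,T$.
\end{lemma}

\begin{proof}
Start the chain from $\pi$. The event $t+u<\tilde\tau_j\leqslant t+u+h$ implies that $j$ is not visited during $[u,t+u]$ and is visited during $(t+u,t+u+h]$. By stationarity the latter event has probability $\Pr[t<\tilde\tau_j\leqslant t+h]$. So the distribution function of $\tilde\tau_j$ is concave on $[0,\infty)$.

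The law of $\tilde\tau_j$ is therefore a mixture of uniform laws on $[0,L]$ (Khintchine's representation), where $L\geqslant 0$ is random and $\E L=2Z_{jj}/\pi_j$. Using $(1-\e^{-z})/z\geqslant 1/(1+z)$ and Jensen's inequality,
\[
\E_\pi\e^{-r\tilde\tau_j}\geqslant\E\frac{1}{1+rL}\geqslant\frac{\pi_j}{\pi_j+2rZ_{jj}}.
\]
By the strong Markov property, $\pi_j=\sum_i\pi_iQ_{ij}=Q_{jj}\,\E_\pi\e^{-r\tilde\tau_j}$. Hence $Q_{jj}\leqslant\pi_j+2rZ_{jj}$ and $\tr Q\leqslant 1+2rK$.

If $g=Qf$ then $f=g+(I-P)g/r$, so $\langle f,Qf\rangle\geqslant\|Qf\|^2$. Summing over an orthonormal basis gives $\|Q\|_{\HS}^2\leqslant\tr Q$. Since $Q\Pi=\Pi Q=\Pi$,
\[
\|Q-\Pi\|_{\HS}^2=\|Q\|_{\HS}^2-1\leqslant 2rK .
\]
Now \eqref{eq:resolvent} gives $r^2\|Z\|_{\HS}^2\leqslant 2rK(1+r\trel)^2$. The choice $r=1/\trel$ proves the first claim.

The second claim is a variant of~\cite[Theorem~1.4]{chat}. Let $|f|\leqslant 1$ and $h=Zf$, so that $|(I-P)h|\leqslant 2$. Let $c$ be a $\pi$-median of $h$. Optional stopping at the sets $\{h\leqslant c\}$ and $\{h\geqslant c\}$ shows that $|h-c|\leqslant 2T$.

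By \eqref{eq:resolvent} we have $Q-\Pi=r(I-Q)Z$, so this operator has norm at most $4rT$ on $L^\infty$. Its norm on $L^1(\pi)$ is at most $2$, and interpolation gives $\|Q-\Pi\|\leqslant\sqrt{8rT}$. For $r=1/(32\,T)$, \eqref{eq:resolvent} yields $r\trel\leqslant(1+r\trel)/2$, that is $r\trel\leqslant 1$.
\end{proof}

\subsection{Bound on Switching Eigenfunctions}

Put $Y=Z/\trel$ and $d=K/\trel$. Then
\begin{align}\label{eq:Y}
\|Y\|=1,\qquad\tr Y=d,\qquad 1\leqslant\|Y\|_{\HS}^2\leqslant 8d .
\end{align}
Fix a real $v$ with $|v|\leqslant 1/4$. By the Perron--Frobenius theorem, for each $J\subseteq\mathcal{X}$ there is a unique pair of a function $\psi_J>0$ and a real number $\kappa_J$ with $\pi(\psi_J)=1$ and
\begin{align}\label{eq:eigen}
\trel(I-P)\psi_J+v\one_J\psi_J=\kappa_J\psi_J .
\end{align}
Note that $\psi_\emptyset=\psi_{\mathcal{X}}=\one$.

The idea is as follows. While the unseen set equals $J$, the function $\psi_J$ gives an exponential martingale with rate $\kappa_J\approx v\pi(J)$. When $j$ is discovered we switch to $\psi_{J\setminus\{j\}}$. Individual eigenfunctions may be extremely large or small at light states. However, the switch happens when the chain is \emph{at} $j$, and at that point the ratio of the two functions is about $1+vY_{jj}$, whatever $J$ is. Every state is discovered exactly once, so the costs add up to a trace.

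\begin{lemma}[Cost of Switching]\label{lem:switch}
For every $J$ we have
\begin{align}\label{eq:kappa}
\kappa_J\geqslant\left(v-\tfrac43v^2\right)\pi(J).
\end{align}
For every ordering $x_1,\ldots,x_m$ of the states, with $J_k=\{x_{k+1},\ldots,x_m\}$, we have
\begin{align}\label{eq:product}
\prod_{k=1}^m\frac{\psi_{J_k}(x_k)}{\psi_{J_{k-1}}(x_k)}\leqslant\exp\left(vd+32v^2d\right).
\end{align}
\end{lemma}

\begin{proof}
Write $\psi=\psi_J$ and $\kappa=\kappa_J$, and let $D$ be multiplication by $v\one_J-\kappa$. Integrating \eqref{eq:eigen} against $\pi$ gives $\pi(D\psi)=0$. So $\kappa=v\,\pi(\one_J\psi)$ lies between $0$ and $v$, and $\|D\|\leqslant|v|$. The inverses of $I+YD$ and $I+DY$ therefore have norm at most $4/3$.

Applying $Y$ to \eqref{eq:eigen} gives $(I+YD)\psi=\one$. As $Y\one=0$, this reads $(I+YD)(\psi-\one)=-vY\one_J$. Hence
\begin{align}\label{eq:psi}
\|\psi-\one\|\leqslant\tfrac43|v|\sqrt{\pi(J)}\leqslant\tfrac13 .
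\end{align}
Since $\kappa=v\pi(J)+v\langle\one_J,\psi-\one\rangle$, we obtain \eqref{eq:kappa}.

Now fix $j\in J$ and let $\psi',\kappa',D'$ correspond to $J\setminus\{j\}$. Define
\begin{align*}
g&=(D-D')\psi=v\psi(j)\one_j-(\kappa-\kappa')\psi,\\
R&=(I+YD')^{-1}Y=Y(I+D'Y)^{-1}.
\end{align*}
Then $R\one=0$, $R=Y-YD'R$, and $\|Rf\|\leqslant\frac43\|Yf\|$ for all $f$. Subtracting the equations for $\psi'$ and $\psi$ gives $(I+YD')(\psi'-\psi)=Yg$, that is $\psi'-\psi=Rg$.

To eliminate $\kappa-\kappa'$, let $\ell(f)=\pi(f-D'Rf)$. We have $\ell(g)=\pi(D\psi)-\pi(D'\psi')=0$, and thus $(\kappa-\kappa')\ell(\psi)=v\psi(j)\ell(\one_j)$. By \eqref{eq:psi},
\[
\ell(\psi)=1-\pi\big(D'R(\psi-\one)\big)\geqslant 1-\tfrac14\cdot\tfrac43\cdot\tfrac13=\tfrac89 .
\]
Evaluating $\psi'-\psi=Rg$ at $j$, we find
\begin{align}\label{eq:ratio}
\frac{\psi'(j)}{\psi(j)}=1+vR_{jj}-v\,\frac{\ell(\one_j)}{\ell(\psi)}\,(R\psi)(j).
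\end{align}

We bound the right side by quantities that do not depend on $J$. The functions $e_j=\one_j/\sqrt{\pi_j}$ form an orthonormal basis. Put $\alpha_j=\|Ye_j\|$ and $\beta_j=\|Y^*e_j\|$. Then $\|R\one_j\|\leqslant\frac43\sqrt{\pi_j}\,\alpha_j$, and $|(Yf)(j)|\leqslant\beta_j\|f\|/\sqrt{\pi_j}$ for all $f$. It follows that
\begin{align*}
|R_{jj}-Y_{jj}|&=|(YD'R\one_j)(j)|\leqslant\tfrac43|v|\alpha_j\beta_j,\\
|\ell(\one_j)|&\leqslant\pi_j+\tfrac13\sqrt{\pi_j}\,\alpha_j,\\
|(R\psi)(j)|&\leqslant\tfrac{16}{9}|v|\beta_j/\sqrt{\pi_j}.
\end{align*}
The last line uses $R\psi=Y(I+D'Y)^{-1}(\psi-\one)$ and \eqref{eq:psi}. Inserting these bounds in \eqref{eq:ratio} and using $1+z\leqslant\e^z$,
\[
0<\frac{\psi'(j)}{\psi(j)}\leqslant\exp\Big(vY_{jj}+2v^2\beta_j\big(\alpha_j+\sqrt{\pi_j}\big)\Big).
\]
Each state appears once as $j$ in \eqref{eq:product}. We have $\sum_j\alpha_j^2=\sum_j\beta_j^2=\|Y\|_{\HS}^2$, so Cauchy--Schwarz and \eqref{eq:Y} give
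\[
\sum_j\beta_j\big(\alpha_j+\sqrt{\pi_j}\big)\leqslant\|Y\|_{\HS}^2+\|Y\|_{\HS}\leqslant 16d .
\]
Together with $\sum_jY_{jj}=d$ this proves \eqref{eq:product}.
\end{proof}

\subsection{Combining the Martingales}

\begin{proof}[Proof of \Cref{thm:main}]
Let $\hat X$ be the continuous chain sped up by the factor $\trel$, so that its generator is $\trel(P-I)$. Let $\sigma$ be its hitting time of a nonempty set $J$. By \eqref{eq:eigen}, outside $J$ the generator maps $\psi_J$ to $-\kappa_J\psi_J$. Hence $\e^{\kappa_J(t\wedge\sigma)}\psi_J(\hat X_{t\wedge\sigma})$ is a positive martingale, and Fatou's lemma gives
\begin{align}\label{eq:stage}
\E_z\big[\e^{\kappa_J\sigma}\psi_J(\hat X_\sigma)\big]\leqslant\psi_J(z)\quad\text{for all } z .
\end{align}

Let $x_1=X_0,x_2,\ldots,x_m$ be the states in order of discovery, and define $J_k$ as in \Cref{lem:switch}. Let $\Delta_k$ be the time that $\hat X$ takes between discovering $x_k$ and $x_{k+1}$. The set $J_k$ is known when $x_k$ is discovered. Applying the strong Markov property and \eqref{eq:stage} for $k=m-1,\ldots,1$ gives
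\[
\E\prod_{k=1}^{m-1}\e^{\kappa_{J_k}\Delta_k}\frac{\psi_{J_k}(x_{k+1})}{\psi_{J_k}(x_k)}\leqslant 1 .
\]
Because $\psi_{J_0}=\psi_{J_m}=\one$, the product of the ratios is exactly the reciprocal of the product in \eqref{eq:product}. Also $\sum_k\pi(J_k)\Delta_k=\tilde A/\trel$. Therefore \Cref{lem:switch} yields
\[
\E\exp\Big(\big(v-\tfrac43v^2\big)\tilde A/\trel\Big)\leqslant\exp\left(vd+32v^2d\right).
\]

Let $u=s\,\trel$, so that $|u|\leqslant 1/10$, and take $v=u+2u^2$. Then $|v|\leqslant 1.2|u|$. This gives $v-\frac43v^2\geqslant u$ and $v+32v^2\leqslant u+50u^2$. Hence $\E\,\e^{s\tilde A}\leqslant\exp(sK+50s^2K\trel)$, and \eqref{eq:mgf} follows from \Cref{prop:cont}. Markov's inequality with $|u|=\min\{\epsilon/100,1/10\}$ gives \eqref{eq:tail}.
\end{proof}

\subsection{Lower Bound on the Tail}

From now on the chain is reversible. Its Dirichlet form is
\[
\mathcal{E}(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{i,j}\pi_iP_{ij}\big(f(i)-f(j)\big)^2 .
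\]
One set that is hard to hit would not be enough, because the chain might start inside it. We find two sets, each hard to reach from the other. Whichever the chain meets first, the other is still entirely unseen at that moment.

\begin{lemma}[Two Distant Sets]\label{lem:sets}
There are nonempty sets $B_0,B_1$ and a function $h:\mathcal{X}\to[0,1]$, equal to $0$ on $B_0$ and to $1$ on $B_1$, such that
\[
\mathcal{E}(h)\leqslant 24\,\pi(B_0)\pi(B_1)/\trel .
\]
\end{lemma}

\begin{proof}
Let $f$ be an eigenfunction for $\lambda_2$, let $c$ be a $\pi$-median of $f$, and put $g_\pm=(f-c)_\pm$. Then
\[
\mathcal{E}(g_+)+\mathcal{E}(g_-)\leqslant\mathcal{E}(f)\leqslant\big(\|g_+\|^2+\|g_-\|^2\big)/\trel .
\]
So one of the two functions, call it $g$, is nonzero and satisfies $\mathcal{E}(g)\leqslant\|g\|^2/\trel$. The set $B_0=\{g=0\}$ has mass at least $1/2$.

For $k\in\mathbb{Z}$ let $h_k=\min\{1,(2^{1-k}g-1)_+\}$. These are nondecreasing functions of $g$, and $g=\sum_k2^{k-1}h_k$. Also $g^2\leqslant 3\sum_k4^k\one\{g\geqslant 2^k\}$. Therefore
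\[
\sum_k4^k\mathcal{E}(h_k)\leqslant 4\mathcal{E}(g)\leqslant\frac{12}{\trel}\sum_k4^k\pi(g\geqslant 2^k).
\]
So for some $k$ the set $B_1=\{g\geqslant 2^k\}$ is nonempty and $\mathcal{E}(h_k)\leqslant 12\,\pi(B_1)/\trel$. Take $h=h_k$.
\end{proof}

\begin{lemma}[Cost of Avoiding a Set]\label{lem:avoid}
Let $h\geqslant 0$ vanish on $B$, and put $\mu_i=\pi_ih(i)(Ph)(i)$. Then for every integer $n\geqslant 0$,
\[
\sum_{i:\,\mu_i>0}\mu_i\log\frac{1}{\Pr_i[\tau_B>n]}\leqslant n\,\mathcal{E}(h).
\]
\end{lemma}

\begin{proof}
For $\mu_i>0$ put $P'_{ij}=P_{ij}h(j)/(Ph)(i)$. The expression $\mu_iP'_{ij}=\pi_iP_{ij}h(i)h(j)$ is symmetric. So $P'$ defines a chain on the support of $\mu$ for which $\mu$ is invariant, and this chain never visits $B$. Writing $\E'$ for its expectation,
\[
{\Pr}_i[\tau_B>n]\geqslant\E'_i\prod_{k=0}^{n-1}\frac{(Ph)(X_k)}{h(X_{k+1})}.
\]
Take logarithms, apply Jensen's inequality and sum against $\mu$. By invariance, the sum in the lemma is at most $n\sum_{\mu_i>0}\mu_i\log\big(h(i)/(Ph)(i)\big)$. Since $\log z\leqslant z-1$, this is at most
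\[
n\sum_{i:\,\mu_i>0}\pi_ih(i)\big(h(i)-(Ph)(i)\big).
\]
The terms with $\mu_i=0$ equal $\pi_ih(i)^2\geqslant 0$, and adding them gives $n\,\mathcal{E}(h)$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
The upper bound is \eqref{eq:tail} with $\epsilon=y/K-1\geqslant\max\{1,y/(2K)\}$.

For the lower bound take $B_0,B_1,h$ from \Cref{lem:sets}, and let $B_1'=\{i\in B_1:(Ph)(i)\geqslant 1/2\}$. If all holding probabilities are at least $1/2$, then $B_1'=B_1$. If $\trel\geqslant 400$, then
\begin{align*}
\pi(B_1\setminus B_1')&\leqslant 4\sum_{i\in B_1}\pi_i\big(1-(Ph)(i)\big)^2\\
&\leqslant 4\sum_{i\in B_1,\,j\notin B_1}\pi_iP_{ij}\big(1-h(j)\big)^2\\
&\leqslant 4\mathcal{E}(h)\leqslant\pi(B_1)/4 .
\end{align*}
Let $n=\lfloor 2y/\pi(B_0)\rfloor$. By \Cref{lem:avoid},
\[
\sum_{i\in B_1'}\pi_i\log\frac{1}{\Pr_i[\tau_{B_0}>n]}\leqslant 2n\,\mathcal{E}(h)\leqslant\frac{96\,y}{\trel}\,\pi(B_1).
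\]
By Markov's inequality there is a set $C_1\subseteq B_1$ with $\pi(C_1)\geqslant\pi(B_1)/2$ such that
\[
{\Pr}_i\big[\tau_{B_0}>2y/\pi(B_0)\big]\geqslant\e^{-400\,y/\trel}\quad\text{for } i\in C_1 .
\]
The same argument for $1-h$ gives a set $C_0\subseteq B_0$ with the indices $0$ and $1$ exchanged.

Stop the chain when it first enters $C_0\cup C_1$. Suppose that it is then in $C_1$; the other case is symmetric. No state of $C_0$ has been seen yet. With conditional probability at least $\e^{-400y/\trel}$, all $j\in C_0$ have $\tau_j>2y/\pi(B_0)$. On this event $A>2y\,\pi(C_0)/\pi(B_0)\geqslant y$.
\end{proof}

\begin{proof}[Proof of \Cref{cor:iff}]
Sufficiency follows from \eqref{eq:tail}. Conversely, suppose that $K/\trel\leqslant C$ along a subsequence. Since $K\geqslant(m-1)/2$, we have $\trel\to\infty$ along it. Then \Cref{thm:lower} eventually gives $\Pr[A>2K]\geqslant\e^{-800C}$.
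\end{proof}

\subsection{Computing the Variance}

The mixed moments of hitting times can be avoided by passing to squared differences. Once one of two states has been found, the remaining wait for the other is an ordinary hitting time.

\begin{proof}[Proof of \Cref{thm:var}]
The mean of $A$ is the same from every state, so we may fix $X_0=x$. Define
\[
G_{ij}=Z_{ij}/\pi_j,\qquad F_{ij}=(Z^2)_{ij}/\pi_j,
\]
and let $a_j=G_{jj}$ and $b_j=F_{jj}$. Both kernels are symmetric and have $\pi$-mean zero in each variable. We write $\av[c_{ij}]=\sum_{i,j}\pi_i\pi_jc_{ij}$.

By \Cref{prop:Z}, $H_{ij}:=\E_i\tilde\tau_j=a_j-G_{ij}$. Moreover
\[
S_{ij}:=\tfrac12\E_i\tilde\tau_j^2=a_jH_{ij}+b_j-F_{ij}.
\]
Indeed, as functions of $i$, both sides vanish at $j$ and solve $(I-P)S_{\cdot j}=H_{\cdot j}$ away from $j$.

Let $p_{ij}=\Pr_x[\tau_i<\tau_j]$ for $i\neq j$ and $p_{jj}=1/2$, so that $p_{ij}+p_{ji}=1$. By symmetry, $\av[p_{ij}G_{ij}]=\av[p_{ij}F_{ij}]=0$. Let $w_{ij}=\E_x\min\{\tau_i,\tau_j\}$. The strong Markov property gives
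\begin{align}\label{eq:w}
w_{ij}=H_{xj}-p_{ij}H_{ij}=H_{xi}-p_{ji}H_{ji}
\end{align}
and $\E_x(\tilde\tau_i-\tilde\tau_j)^2=2p_{ij}S_{ij}+2p_{ji}S_{ji}$. Since $\tilde A^2=\av[\tilde\tau_j^2-\frac12(\tilde\tau_i-\tilde\tau_j)^2]$, we get
\begin{align*}
\E_x\tilde A^2&=2\av[S_{xj}-p_{ij}S_{ij}]\\
&=\av[(a_i+a_j)w_{ij}]+2\av[p_{ji}b_j].
\end{align*}
Now $a_i+a_j=2G_{ij}+H_{ij}+H_{ji}$. The two forms of \eqref{eq:w} give
\[
(H_{ij}+H_{ji})w_{ij}=H_{xi}H_{ij}+H_{xj}H_{ji}-H_{ij}H_{ji}.
\]
The three products on the right have averages $K^2$, $K^2$ and $K^2+\tr Z^2$. We arrive at
\begin{align}\label{eq:varformula}
\Var\tilde A=2\av[G_{ij}w_{ij}]+2\av[p_{ji}b_j]-\tr Z^2 .
\end{align}

Let $W=\E\sum_nM_n^2=\av[w_{ij}]$. By \eqref{eq:w},
\[
W=K-\av[p_{ij}a_j]=\av[p_{ji}a_j].
\]
The eigenvalues of $Z$ lie in $[0,\trel]$, so $b_j\leqslant\trel\,a_j$ and $\av[p_{ji}b_j]\leqslant\trel W$. If $U_n$ denotes the unseen set at time $n$, then
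\begin{align*}
\av[G_{ij}w_{ij}]&=\E\sum_n\langle\one_{U_n},Z\one_{U_n}\rangle\\
&\leqslant\trel\,\E\sum_n(M_n-M_n^2)=\trel(K-W).
\end{align*}
Thus $\Var\tilde A\leqslant 2K\trel-\tr Z^2$, and \eqref{eq:varbound} follows from \Cref{prop:cont}.

Finally, suppose that $P$ is symmetric and its powers have constant diagonals. As $Z$ is a polynomial in $P$, we have $a_j=K$ and $b_j=\tr Z^2$ for all $j$. So $2\av[p_{ji}b_j]=\tr Z^2$ and $W=K/2$. Also $H$ is symmetric, and \eqref{eq:w} gives $2w_{ij}=H_{xi}+H_{xj}-K+G_{ij}$. Hence $2\av[G_{ij}w_{ij}]=\av[G_{ij}^2]=\tr Z^2$. By \eqref{eq:varformula} and \Cref{prop:cont},
\[
\Var A=\tr Z^2-K/2,
\]
which is \eqref{eq:varexact}.
\end{proof}

\section{Conclusion}

From any start, the area under the missing mass curve is close to Kemeny's constant once $K/\trel$ is large. For reversible chains on growing state spaces this condition is also necessary. For non-reversible chains it is only sufficient: a deterministic rotation has constant area although $K/\trel$ stays bounded. The exact criterion in that case remains open.

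\begin{thebibliography}{99}

\bibitem{ald89}
D.~Aldous, \emph{Hitting times for random walks on vertex-transitive graphs}, Math. Proc. Cambridge Philos. Soc. \textbf{106} (1989).

\bibitem{ald91}
D.~Aldous, \emph{Threshold limits for cover times}, J. Theoret. Probab. \textbf{4} (1991).

\bibitem{af}
D.~Aldous and J.~A. Fill, \emph{Reversible Markov chains and random walks on graphs}, unfinished monograph, 2002.

\bibitem{bini}
D.~Bini, J.~J. Hunter, G.~Latouche, B.~Meini, and P.~G. Taylor, \emph{Why is Kemeny's constant a constant?}, J. Appl. Probab. \textbf{55} (2018).

\bibitem{chat}
S.~Chatterjee, \emph{Spectral gap of nonreversible Markov chains}, arXiv:2310.10876, 2023.

\bibitem{dv}
M.~D. Donsker and S.~R.~S. Varadhan, \emph{Asymptotic evaluation of certain Markov process expectations for large time, I}, Comm. Pure Appl. Math. \textbf{28} (1975).

\bibitem{doyle}
P.~G. Doyle, \emph{The Kemeny constant of a Markov chain}, arXiv:0909.2636, 2009.

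\bibitem{gillman}
D.~Gillman, \emph{A Chernoff bound for random walks on expander graphs}, SIAM J. Comput. \textbf{27} (1998).

\bibitem{her20}
J.~Hermon, \emph{A spectral characterization for concentration of the cover time}, J. Theoret. Probab. \textbf{33} (2020).

\bibitem{her23}
J.~Hermon, \emph{Relaxation times are stationary hitting times of large sets}, arXiv:2304.05878, 2023.

\bibitem{hunter}
J.~J. Hunter, \emph{Variances of first passage times in a Markov chain with applications to mixing times}, Res. Lett. Inf. Math. Sci. \textbf{10} (2006), 17--48.

\bibitem{ks}
J.~G. Kemeny and J.~L. Snell, \emph{Finite Markov chains}, Van Nostrand, 1960.

\bibitem{lp}
D.~A. Levin and Y.~Peres, \emph{Markov chains and mixing times}, 2nd ed., American Mathematical Society, 2017.

\bibitem{lezaud}
P.~Lezaud, \emph{Chernoff-type bound for finite Markov chains}, Ann. Appl. Probab. \textbf{8} (1998).

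\bibitem{mazya}
V.~G. Maz'ya, \emph{Sobolev spaces}, Springer, 1985.

\bibitem{mo}
D.~McAllester and L.~Ortiz, \emph{Concentration inequalities for the missing mass and for histogram rule error}, J. Mach. Learn. Res. \textbf{4} (2003), 895--911.

\bibitem{wing}
A.~Pananjady, V.~Muthukumar, and A.~Thangaraj, \emph{Just Wing It: Near-optimal estimation of missing mass in a Markovian sequence}, J. Mach. Learn. Res. \textbf{25} (2024).

\bibitem{sk20}
M.~Skorski, \emph{Missing mass concentration for Markov chains}, arXiv:2001.03603, 2020.

\bibitem{sk26}
M.~Skorski, \emph{Leave-window-out: Optimal variance and estimation rates for Markovian missing mass}, arXiv:2612.00443, 2026.

\end{thebibliography}

\end{document}
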